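# Transformers Can Outrun Matrix Powering on Graph Connectivity, But Only by Breaking Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention layer multiplies three matrices, so $L$ layers can decide graph connectivity up to diameter $3^L$. Ye, Fu, Jia and Sharan proved that this is optimal for Disentangled Transformers with nonnegative weights and a fixed readout. We show that the same layers can do exponentially better. With signed weights and a learned linear readout, they decide connectivity on all $n$-node graphs of diameter up to $\beta^L/\operatorname{polylog} n$, for every $\beta<2+\sqrt5\approx4.236$. The construction uses one head per layer, no MLP, and polynomially bounded integer weights. It treats node names as numbers, and some asymmetry of this kind is necessary: with permutation-equivariant attention weights, the capacity is exactly $3^L$ even when signs and readout are unrestricted. Layerwise equivariance therefore costs a constant factor in depth on a task that is itself equivariant.

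## 1 Introduction

Transformers can carry out many steps of a reasoning problem in few layers by composing partial results. Standard constructions double the number of completed steps in each layer (Sanford et al., 2024a; Wang et al., 2025). Using the query, key and value together gives tripling. For graph connectivity, Ye et al. (2025) made this exact: an $L$-layer Disentangled Transformer with nonnegative weights handles diameter $3^L$ and fails at $3^L+1$. They observed the same threshold in trained models and based their choice of training data on it.

Since attention has three arguments, the base 3 looks like a property of the architecture. However, the trained models share a second feature: their weights are nearly invariant under renaming the nodes. We ask which of the two explains the threshold.

> ***Is tripling the fastest that attention can go, or only the fastest that it can go while treating all nodes alike?***

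We keep the input and the layers of the Disentangled Transformer, and let its linear readout be a parameter, as it is in a standard Transformer. Our contributions are as follows.

**Reach can grow by a factor approaching $2+\sqrt5$ per layer.** For every $\beta<2+\sqrt5$, depth $\log_\beta D+O(\log\log n)$ suffices to output the exact connectivity matrix of every $n$-node graph of diameter at most $D$ (Theorem 4.1). Capacity thus exceeds $3^L$ by an exponential factor, even when $n$ is doubly exponential in $L$.

**Symmetry alone forces base 3.** If the attention weights are permutation equivariant, the capacity is exactly $3^L$, with no restriction on signs or readout. Nonnegativity of the attention weights alone has the same effect (Theorem 4.4). To solve all $n$-node graphs, either kind of model needs $\log_3n-O(1)$ layers, while $0.762\log_3n$ unrestricted layers suffice for large $n$.

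**Symmetric training cannot find the faster algorithm.** Population gradient descent from an equivariant initialization stays within the $3^L$ bound on every relabeling-invariant data distribution (Corollary 4.6).

## 2 Related Work

Logarithmic depth suffices for connectivity in several Transformer models (Sanford et al., 2024b; Merrill & Sabharwal, 2025). Constructions with an explicit rate double the reach per layer (Sanford et al., 2024a; Wang et al., 2025; Ma & Sojoudi, 2026) or triple it (Ye et al., 2025; Yang et al., 2026). Musat (2024) also derives a limit of three per layer under assumptions on information flow. To our knowledge, no larger base was known for attention alone. Yehudai et al. (2025) obtain constant depth on sparse instances by gathering the graph in one token and applying an unrestricted MLP. Our model has no MLP. Whether equivariant networks must be equivariant in each layer has been studied by Elesedy & Zaidi (2021) and Bökman & Kahl (2023). We measure the depth that this requirement costs.

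Our construction draws on parallel algorithms. Cook et al. (1986) beat doubling for OR on a CREW PRAM with a Fibonacci recursion between two kinds of stored information, and our recursion is in that spirit. Kush & Rossman (2020) multiply $k$ permutations with randomized $\mathsf{AC}^0$ formulas of size $n^{\log_{2+\sqrt5}k+O(1)}$. Their constant equals ours, but the resource and the construction differ, and we know of no reduction between the results. To pass from permutations to general graphs, we adapt the growing degree budgets of Andoni et al. (2018) and the levels and path potential of Behnezhad et al. (2019). Deterministic versions of those algorithms are due to Coy & Czumaj (2022) and Fischer et al. (2022). They take $O(\log D+\log\log n)$ rounds, whereas we must preserve the constant in front of $\log D$.

## 3 Problem Setup and a Preliminary Example

### 3.1 Graph Connectivity Task

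Graphs are undirected, have vertex set $[n]$, and carry a loop at every vertex. We identify a graph with its 0/1 adjacency matrix $A$. The *connectivity matrix* $R$ has $R_{uv}=1$ if $u,v$ lie in the same component, and $R_{uv}=0$ otherwise. The *diameter* is the largest finite distance. A model is *perfect* on $A$ if its output is positive exactly on the support of $R$. The graph $\mathsf{2Chain}(n,k)$ consists of two disjoint $k$-vertex paths and $n-2k$ isolated vertices.

We write $I$, $J$ and $\mathbf 1$ for the identity matrix, all-ones matrix and all-ones vector of the size required by context. The Fibonacci numbers are $F_0=0$, $F_1=1,\dots$, and $\log$ has base 2.

### 3.2 Transformer Architecture

**Definition 3.1 (Disentangled Transformer with a learned readout).** The parameters are real matrices $W_1,\dots,W_L,W_O$. The model computes
$$h_0=[I,A],\qquad S_\ell=\tfrac1n\operatorname{ReLU}(h_{\ell-1}W_\ell h_{\ell-1}^\top),\qquad h_\ell=[h_{\ell-1},\,S_\ell h_{\ell-1}],$$
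and outputs $h_LW_O^\top\in\mathbb R^{n\times n}$.

Ye et al. fix $W_O=[I,\dots,I]$, which adds every intermediate result to the output. Freeing $W_O$ is our only change to their definition. It allows the model to discard intermediate results.

**Definition 3.2 (Capacity).** $\mathsf{Cap}(L,n)$ is the largest $D\le n-1$ for which some $L$-layer model is perfect on all $n$-node graphs of diameter at most $D$.

**Definition 3.3 (Equivariant weights).** A weight matrix is *equivariant* if each of its $n\times n$ blocks lies in $\operatorname{span}\{I,J\}$.

This is the two-channel form $A_\ell\otimes I+B_\ell\otimes J$ of Ye et al., with arbitrary signs.

### 3.3 Preliminary Example: Five Factors in One Layer

A *partial permutation matrix* is a square 0/1 matrix with at most one 1 in each row and column. Such matrices are closed under products and transposes. For such a matrix $Y$ of order $m$ and a vector $\xi\ge0$, define the *table*
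$$\operatorname{Tab}(Y,\xi)=\mathbf 1\,(Y\xi)^\top .$$
Let $\iota=(1,\dots,m)^\top$. Row $i$ of $Y$ tells token $i$ only where $i$ goes. Every row of $\operatorname{Tab}(Y,\iota)$ lists where all the points go, in the same amount of space.

With tables, a query token can look up its pointer in the key token's table, while the key token does the reverse. One attention score holds the difference of the two answers, and the ReLU can test whether it is zero.

**Lemma 3.4.** Let $X_1,X_2,X_3,Y,Y_1,Y_2$ be partial permutation matrices of order $m$, let $\xi\ge0$, and put
$$N=X_1\operatorname{Tab}(Y_1,\iota)^\top-\operatorname{Tab}(Y_2,\iota+\mathbf 1)X_2^\top+J .$$
Then
$$X_1Y_1Y_2^\top X_2^\top X_3=\big(\operatorname{ReLU}(N+J)-2\operatorname{ReLU}(N)+\operatorname{ReLU}(N-J)\big)X_3, \tag{1}$$
$$\operatorname{Tab}(X_1X_2Y,\xi)=\operatorname{ReLU}\big(\operatorname{Tab}(Y,\xi)X_2^\top\big)X_1^\top . \tag{2}$$

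*Proof.* We have $N_{ik}=a_i-b_k$, where $a=X_1Y_1\iota$ and $b=X_2Y_2(\iota+\mathbf 1)-\mathbf 1$. The number $a_i$ is the position of the 1 in row $i$ of $X_1Y_1$, or $0$ if the row is empty. The number $b_k$ is the position of the 1 in row $k$ of $X_2Y_2$, or $-1$ if the row is empty. So $N_{ik}=0$ exactly when $(X_1Y_1)(X_2Y_2)^\top$ has a 1 at $(i,k)$.

For integers $z$, the expression $\operatorname{ReLU}(z+1)-2\operatorname{ReLU}(z)+\operatorname{ReLU}(z-1)$ is the indicator of $z=0$. This gives (1). In (2) the argument of the ReLU is nonnegative, and both sides equal $\mathbf 1\xi^\top Y^\top X_2^\top X_1^\top$. ∎

Suppose that products of $x$ factors are held as matrices and products of $y$ factors as tables. One multi-head layer then performs the update
$$(x,y)\mapsto(3x+2y,\ 2x+y).$$
Starting from $(1,0)$, the values of $x$ are $1,3,13,55,233,\dots$, compared with $1,3,9,27,81,\dots$ for tripling. The growth rate is $2+\sqrt5$. It remains to achieve this rate with one head on an arbitrary graph.

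## 4 Theory

### 4.1 Expressivity Beyond $3^L$

**Theorem 4.1 (Expressivity).** For every $1<\beta<2+\sqrt5$ there is a constant $C$ with the following property. For all $n\ge4$ and $D\ge1$, some model of depth
$$L\le\log_\beta D+C\log\log n$$
outputs exactly $R$ on every $n$-node graph of diameter at most $D$. Its weights are integers of magnitude at most $n^C$.

*Sketch of proof.* Fix a large constant $T$ and let $s=F_{3T+1}$. The adjacency matrix of a low-degree graph is a sum of few partial permutation matrices, so Lemma 3.4 computes its $s$-th power in $T$ multi-head layers. If the graph has far fewer than $n$ vertices, the spare tokens let one head simulate all these heads.

For a general graph we maintain nested sets of *landmarks*, with larger degrees allowed in smaller sets. In each phase, we power the low-degree part of every landmark graph. We also move a few landmarks that dominate the high-degree part into the next set. Every walk of $s$ edges is then either replaced by one edge or brought next to landmarks of a higher level. A suitable potential falls by the full factor $s$ in both cases, and a phase takes $T+O(1)$ layers. The complete proof is in Appendix A. ∎

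**Corollary 4.2.** For every $1<\beta<2+\sqrt5$ there is a constant $C'$ such that, for all $L$ and all $n\ge4$,
$$\mathsf{Cap}(L,n)\ge\min\big\{n-1,\ \lfloor\beta^L/(\log n)^{C'}\rfloor\big\}.$$
In particular, there is an $\varepsilon>0$ such that $\mathsf{Cap}(L,n)\ge4^L$ whenever $4^L<n\le2^{2^{\varepsilon L}}$.

*Proof.* Take $C'=C\log\beta$ and pad with layers of weight zero. For the second claim, take $\beta=4.2$ and $2^{\varepsilon C'}\le1.05$. ∎

**Remark 4.3.** The construction does not need the exponential width of $h_\ell$. From each layer it uses a single product $S_\ell V$, where $V$ has at most $n$ columns. It therefore also runs in an attention-only ReLU Transformer with one head, value matrices, and an additive residual stream of width $(L+2)n$ initialized to $[I,A,0]$.

### 4.2 Capacity of Equivariant and Nonnegative Models

The construction uses node names through $\iota$, and it uses negative weights to compare them. Neither asymmetry nor negative weights can be avoided.

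**Theorem 4.4 (Capacity).** Let $n\ge2\cdot3^L+4$. Suppose that either

1. $W_1,\dots,W_L$ are equivariant, or
2. $W_1,\dots,W_L$ are entrywise nonnegative.

Then, for every real readout $W_O$, the model fails to be perfect on some labeling of $\mathsf{2Chain}(n,3^L+2)$, a graph of diameter $3^L+1$.

*Sketch of proof.* In case 1, averaging makes the readout equivariant too. For each hidden block, we track the difference between its entries within one chain and its entries across the two chains. This difference is a banded matrix whose bandwidth at most triples per layer. In case 2, the output is a polynomial of degree at most $3^L$ in $A$, while following a chain computes a parity of $3^L+1$ bits. See Appendix B. ∎

Ye et al. (2025, Theorem 4.3) show that identity attention weights with the summing readout are perfect up to diameter $3^L$. These weights satisfy both conditions, so both classes have capacity exactly $3^L$. Theorem 4.1 with $D=n$, together with $\log3/\log(2+\sqrt5)<0.7611$, now gives the following.

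**Corollary 4.5 (The cost of layerwise equivariance).** With equivariant attention weights, the least depth that is perfect on all $n$-node graphs is $\log_3n+O(1)$. With unrestricted weights it is at most $0.762\log_3n$ for all large $n$.

The faster model computes exactly the map $A\mapsto R$. Its behavior on graphs is thus equivariant although its layers are not.

### 4.3 Training Dynamics

**Corollary 4.6.** Let $n\ge2\cdot3^L+4$. Take any relabeling-invariant graph distribution, and any loss that sums one differentiable function of the output entry and its label over all node pairs. Run population gradient descent on $W_1,\dots,W_L,W_O$ from equivariant weights, with any fixed convention for $\operatorname{ReLU}'(0)$. Then no iterate is perfect on all graphs of diameter at most $3^L+1$.

*Proof.* We use the invariance argument of Ye et al. (2025, Appendix C.2). Conjugating the graph and every weight block by a permutation matrix conjugates every block of the backpropagated gradient. At equivariant weights, each block of the population gradient is therefore fixed by all such conjugations, and so lies in $\operatorname{span}\{I,J\}$. All iterates are equivariant, and Theorem 4.4 applies. ∎

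This covers Erdős–Rényi data filtered by any condition on the diameter.

## 5 Discussion and Conclusion

Matrix powering is depth-optimal among equivariant models and among nonnegative models. Outside both classes, the same attention layers reach exponentially farther. Restricting to equivariant weights, a common step in the analysis of training dynamics, can thus exclude all the shallowest solutions of a symmetric task.

The separation is asymptotic and our constants are very large. It is consistent with the thresholds that Ye et al. measure at two and three layers, and we do not claim that training from random initialization finds the construction. The weights are nonuniform, because one fixed matrix is chosen by the probabilistic method. The equality test relies on ReLU attention.

We leave two questions open. The first is whether $2+\sqrt5$ is the best base. Each layer is computable by constant-depth threshold circuits, so an unbounded base with polynomially bounded integer weights would give polynomial-size threshold circuits of depth $o(\log n)$ for connectivity. We know of no such circuits. The second is whether the $\log\log n$ term can be removed, so that $3^L$ is exceeded for fixed $L$ as $n\to\infty$.

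## References

- Andoni, Song, Stein, Wang, Zhong. Parallel graph connectivity in log diameter rounds. FOCS 2018.
- Behnezhad, Dhulipala, Esfandiari, Łącki, Mirrokni. Near-optimal massively parallel graph connectivity. FOCS 2019. arXiv:1910.05385.
- Bökman, Kahl. Investigating how ReLU-networks encode symmetries. NeurIPS 2023.
- Cook, Dwork, Reischuk. Upper and lower time bounds for parallel random access machines without simultaneous writes. SIAM J. Comput., 1986.
- Coy, Czumaj. Deterministic massively parallel connectivity. STOC 2022. arXiv:2108.04102.
- Elesedy, Zaidi. Provably strict generalisation benefit for equivariant models. 2021. arXiv:2102.10333.
- Fischer, Giliberti, Grunau. Improved deterministic connectivity in massively parallel computation. DISC 2022.
- Kush, Rossman. Tree-depth and the formula complexity of subgraph isomorphism. 2020. arXiv:2004.13302.
- Ma, Sojoudi. Transformers provably learn graph search: training dynamics and the exponential power of depth. 2026. arXiv:2611.13594.
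- Merrill, Sabharwal. A little depth goes a long way: the expressive power of log-depth transformers. 2025. arXiv:2503.03961.
- Minsky, Papert. *Perceptrons*. MIT Press, 1969.
- Musat. Mechanism and emergence of stacked attention heads in multi-layer transformers. 2024. arXiv:2411.12118.
- Sanford, Hsu, Telgarsky. Transformers, parallel computation, and logarithmic depth. 2024a. arXiv:2402.09268.
- Sanford et al. Understanding transformer reasoning capabilities via graph algorithms. 2024b. arXiv:2405.18512.
- Wang et al. Learning compositional functions with transformers from easy-to-hard data. 2025. arXiv:2505.23683.
- Yang, Huang, Wang, Mirzasoleiman. Learning to extrapolate in depth with looped transformers. 2026. arXiv:2610.14456.
- Ye, Fu, Jia, Sharan. Transformers provably learn algorithmic solutions for graph connectivity, but only with the right data. 2025. arXiv:2510.19753.
- Yehudai et al. Depth-width tradeoffs for transformers on graph tasks. 2025. arXiv:2503.01805.

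# Appendix

## A Details for Expressivity

### A.1 Routine Matrix Operations

A matrix is *fixed* if it has integer entries and does not depend on the input graph. Matrices with fewer than $n$ rows are padded with zero rows. A matrix-valued function $X$ of the graph is *available at depth $\ell$* if $X=h_\ell M_X$ for a fixed $M_X$.

The matrix $A$ is available at depth 0. So is every fixed matrix with at most $n$ rows, because $h_0$ contains $I$. Available matrices stay available at later depths. At any one depth, they are closed under integer linear combinations, horizontal concatenation, and right multiplication by fixed matrices.

If $Q$ and $K$ are available at depth $\ell$, the choice $W_{\ell+1}=nM_QM_K^\top$ gives $S_{\ell+1}=\operatorname{ReLU}(QK^\top)$. Since $S_{\ell+1}V=(S_{\ell+1}h_\ell)M_V$,
$$\operatorname{ReLU}(QK^\top)V\ \text{ is available at depth }\ell+1\text{ for every }V\text{ available at depth }\ell. \tag{3}$$

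We write $[\![\,\cdot\,]\!]$ for an entrywise 0/1 comparison, in which a scalar stands for a constant matrix. The symbols $\wedge,\vee$ denote entrywise Boolean operations.

**Lemma A.1.** For available integer matrices with at most $n$ rows and columns, transposes, products, entrywise comparisons and Boolean operations can each be made available with $O(1)$ further layers.

*Proof.* Let the integer $b$ bound the absolute entries of $QK^\top$ over all input graphs. Then
$$QK^\top=\operatorname{ReLU}\big([Q,b\mathbf 1][K,\mathbf 1]^\top\big)I-bJ$$
takes one layer by (3). Taking $Q=I$ gives transposes, and $XY=X(Y^\top)^\top$ gives products. Taking $K=V=I$ in (3) gives the entrywise ReLU, and
$$[\![X\ge Y]\!]=\operatorname{ReLU}(X-Y+J)-\operatorname{ReLU}(X-Y).$$
The other comparisons and the Boolean operations follow. For example, $X\wedge Y=[\![X+Y\ge2]\!]$. ∎

A computation is *routine* if it uses an absolute constant number of these operations and of linear combinations. Its fixed matrices may depend on all our parameters, but its depth does not. Let $U$ be the fixed matrix with $U_{ab}=1$ for $a\le b$ and $U_{ab}=0$ otherwise. Then $XU$ holds the prefix sums of the rows of $X$.

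### A.2 Fibonacci Products

**Definition A.2 (Attention formula).** An *attention formula* of order $m$ is a tree whose nodes compute $m\times m$ matrices. A leaf is an input matrix or a fixed matrix. An internal node, or *gate*, computes
$$\sum_h c_h\operatorname{ReLU}\Big(\sum_i\pm\,Q_{hi}K_{hi}^\top\Big)V_h,$$
where the $c_h$ are integers and the $Q_{hi},K_{hi},V_h$ are its children. Each index $h$ is a *head*. Repeated subexpressions are separate nodes. The *size* is the number of nodes, and the *depth* of a node is the height of its subtree.

**Lemma A.3.** Let the inputs be a family of partial permutation matrices closed under transposition. Every product of $F_{3t+1}$ inputs has an attention formula of depth at most $t$ and size at most $22^t$.

*Proof.* Put $x_t=F_{3t+1}$ and $y_t=F_{3t}$. The Fibonacci recurrence gives
$$x_{t+1}=3x_t+2y_t,\qquad y_{t+1}=2x_t+y_t.$$
We prove the lemma by induction, together with the same bounds for $\operatorname{Tab}(Y,\xi)$, where $Y$ is a product of $y_t$ inputs and $\xi\in\{\iota,\iota+\mathbf 1\}$. For $t=0$, the product is an input and the table is the fixed matrix $\mathbf 1\xi^\top$.

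The transpose of a product of inputs is a product of equally many inputs. So a product of $x_{t+1}$ inputs can be written as $X_1Y_1Y_2^\top X_2^\top X_3$, where each $X_i$ has $x_t$ factors and each $Y_i$ has $y_t$ factors. Identity (1) computes it with one gate of three heads. Each head has three query–key pairs, one of which supplies the multiple of $J$, and one value. The gate thus has 21 children.

Likewise, a product of $y_{t+1}$ inputs has the form $X_1X_2Y$, and (2) computes its table with a gate of three children. In both cases the size is at most $1+21\cdot22^t\le22^{t+1}$. ∎

### A.3 Powering Sparse Graphs with One Head

For a block-diagonal matrix with blocks of fixed orders $m_0,\dots,m_\kappa$, let $\Omega_j\subseteq[n]$ be the index interval of block $j$. Let $\Pi$ be the matrix that is 1 on the diagonal blocks and 0 elsewhere. For an interval $\Omega\subseteq[n]$, let $E_\Omega$ consist of the columns of $I_n$ indexed by $\Omega$. Then $E_\Omega X$ is $X$ placed on the tokens in $\Omega$.

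**Lemma A.4 (Sparse powering).** Let $T\ge1$ and $s=F_{3T+1}$. Let $B=\operatorname{diag}(B_0,\dots,B_\kappa)$ be available, where $B_j$ is a symmetric 0/1 matrix of order $m_j$ with at most $\Delta_j$ ones per row, for fixed positive integers $\Delta_j$. If
$$22^T\sum_j\Delta_j^{2s}m_j\le n,\tag{4}$$
then $B^s$ can be made available with $T+O(1)$ further layers. The implied constant is absolute.

*Proof.* **Step 1. Splitting into partial permutations.** For $p,q\in[\Delta_j]$, let
$$P_j^{pq}=B_j\wedge[\![B_jU=p]\!]\wedge[\![(B_jU)^\top=q]\!].\tag{5}$$
This matrix has a 1 at $(a,b)$ when $b$ is the $p$-th neighbor of $a$ and $a$ is the $q$-th neighbor of $b$. So it is a partial permutation matrix, its transpose is $P_j^{qp}$, and $B_j=\sum_{p,q}P_j^{pq}$.

Expand $B_j^s$ into $\Delta_j^{2s}$ products, and take the formula of Lemma A.3 for each. By (4), the orders of all nodes in all these formulas sum to at most $n$.

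**Step 2. Assigning tokens.** Every head has its own value child. We can therefore give the heads pairwise disjoint intervals $\Omega(h)\subseteq[n]$, each as long as the order of its formula.

Assign every node a *home* interval, from the top down. A root belonging to block $j$ has home $\Omega_j$. A query child inherits the home of its parent. The key and value children of head $h$ have home $\Omega(h)$. Call a node with value $X$ and home $\Omega$ *ready* when $E_\Omega X$ is available.

**Step 3. Preparing the leaves.** Fixed leaves are ready from the start. Form the block-diagonal matrix $\hat B$ with one copy of the appropriate $B_j$ for each input leaf. It has order at most $n$. It is obtained from $B$ by multiplying on both sides by fixed copying matrices and then applying a fixed block mask with $\wedge$.

Apply (5) to $\hat B$, replacing $p$ and $q$ by fixed matrices that are constant on each block. The diagonal blocks of the result are the values of the input leaves. Left multiplication by the concatenation of their matrices $E_\Omega$ puts each leaf at its home, in its own columns. All leaves are now ready, and this step was routine.

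**Step 4. Evaluating the gates.** Suppose that all nodes of depth less than $t$ are ready. For a gate $g$ of depth $t$, write $\Omega(g)$ for its home and $N_h=\sum_i\pm Q_{hi}K_{hi}^\top$ for the score of its head $h$. Summing over all gates of depth $t$, consider
$$\sum_g\sum_{h\in g}\sum_i\pm\,(E_{\Omega(g)}Q_{hi})(E_{\Omega(h)}K_{hi})^\top=\sum_g\sum_{h\in g}E_{\Omega(g)}N_hE_{\Omega(h)}^\top .$$
By concatenation, this matrix has the form $QK^\top$ with $Q,K$ available. Use it as the next layer's score. Different heads occupy disjoint columns, so the attention matrix is
$$S=\sum_g\sum_{h\in g}E_{\Omega(g)}\operatorname{ReLU}(N_h)E_{\Omega(h)}^\top .$$
The product $E_{\Omega(h)}^\top E_{\Omega(h')}$ is $I$ for $h=h'$ and 0 otherwise. Hence, for each $g$,
$$S\sum_{h\in g}c_hE_{\Omega(h)}V_h=E_{\Omega(g)}\sum_{h\in g}c_h\operatorname{ReLU}(N_h)V_h .$$
By (3), all gates of depth $t$ are ready after this one layer. Together their values have at most $n$ columns.

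After $T$ layers all roots are ready. Multiplying each placed root of block $j$ on the right by $E_{\Omega_j}^\top$ and summing gives $B^s$, at no cost in depth. ∎

### A.4 Dominating the High-Degree Vertices

**Lemma A.5 (Domination).** Let $H=\operatorname{diag}(H_0,\dots,H_\kappa)$ be an available symmetric 0/1 matrix with block orders $m_j$. Fix integers $2\le\Delta_j\le\sqrt n$. Call $a\in\Omega_j$ *heavy* if its row has more than $\Delta_j$ ones. A routine computation produces the indicator vector of a set $Z$ such that every heavy index lies in $Z$ or has a neighbor in $Z$, and
$$|Z\cap\Omega_j|\le5m_j\ln n/\Delta_j\qquad\text{for all }j.$$

*Proof.* **Step 1. Fixed candidates.** Consider one block and drop the subscript $j$. We choose $n$ candidate subsets of $\Omega$. If $m\le\Delta$, no index is heavy, and we take all candidates empty.

Otherwise, form each candidate from $k=\lceil3m\ln n/\Delta\rceil\le4m\ln n/\Delta$ independent uniform draws. The probability that some $\Delta$-element set is disjoint from some $\Delta$ of the candidates is at most
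$$n^{\Delta}\,n^{\Delta}(1-\Delta/m)^{k\Delta}\le n^{-\Delta}<1 .$$
Fix candidates for which this does not happen. They do not depend on $H$.

Say that a candidate *misses* a heavy index if it contains none of that index's neighbors. Each heavy index is missed by fewer than $\Delta$ candidates. So some candidate misses at most $m\Delta/n\le m/\Delta$ heavy indices. Let $Z\cap\Omega$ consist of the first candidate that misses at most $m/\Delta$ of them, together with those it misses. Both claimed properties follow.

**Step 2. Selecting in all blocks at once.** Let the fixed 0/1 matrix $\Gamma$ have $\Gamma_{ac}=1$ when $a$ belongs to the $c$-th candidate of its block. Let $\mathsf d$ be the fixed vector equal to $\Delta_j$ on $\Omega_j$. Let $\mathsf t$ be the fixed matrix equal to $\lfloor m_j/\Delta_j\rfloor$ on the rows in $\Omega_j$. Compute
$$\eta=[\![H\mathbf 1>\mathsf d]\!],\qquad X=\eta\mathbf 1^\top\wedge[\![H\Gamma=0]\!],\qquad Y=[\![\Pi X\le\mathsf t]\!].$$
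Here $X_{ac}=1$ when candidate $c$ misses the heavy index $a$. Row $a$ of $Y$ marks the acceptable candidates of $a$'s block. The indicator of $Z$ is
$$\big(Y\wedge[\![YU=1]\!]\wedge(\Gamma\vee X)\big)\mathbf 1 .\qquad∎$$

### A.5 Proof of Theorem 4.1

**Step 1. Parameters.** We will build phases of at most $T+c$ layers, where $c$ is an absolute constant. Since $F_{3T+1}=\Theta((2+\sqrt5)^T)$, we can fix $T\ge1$ with
$$s:=F_{3T+1}\ge\beta^{T+c}.$$
We may assume $D\le n$. We may also assume that $n$ is large in terms of $T$, since repeated Boolean squaring handles the remaining $n$ in $O_T(1)$ layers. Set
$$\delta_0=\ln^6n,\qquad\delta_{j+1}=\delta_j^{\,1+1/(6s)},\qquad\Delta_j=\lceil\delta_j\rceil,\qquad m_j=\lfloor n/\delta_j^{3s}\rfloor .$$
The number of phases is $r=\lceil\log_sD\rceil\le2\ln n$.

Let $\kappa$ be the last index with $m_\kappa\ge1$. Then $\kappa=O_T(\log\log n)$, and for $j\le\kappa$ we have $2\le\Delta_j\le2n^{1/(3s)}\le\sqrt n$. Condition (4) holds because
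$$22^T\sum_{j\le\kappa}\Delta_j^{2s}m_j\le22^T4^s(\kappa+1)\,n/\delta_0^s\le n .$$
Finally, $\delta_j^{1/2}\ge\ln^3n\ge10\ln^2n$ gives
$$r\cdot\frac{5m_j\ln n}{\Delta_j}\le\frac{10\,n\ln^2n}{\delta_j^{3s+1}}\le\frac n{\delta_j^{3s+1/2}}=\frac n{\delta_{j+1}^{3s}}.\tag{6}$$

**Step 2. The first landmarks.** Let $\Delta=\lceil5\delta_0^{3s}\ln n\rceil\le\sqrt n$. Apply $\lceil\log\Delta\rceil=O_T(\log\log n)$ Boolean squarings to $A$, and call the result $G_0$. Components with at most $\Delta$ vertices are now cliques.

Call the other components *large*. In them, every row of $G_0$ has more than $\Delta$ ones. Apply Lemma A.5 to $G_0$ as a single block. It gives a set $\Lambda_0$ of size at most $n/\delta_0^{3s}$, hence at most $m_0$. Every vertex of a large component has a $G_0$-neighbor in $\Lambda_0$, possibly itself. Put $\Lambda_1=\dots=\Lambda_{\kappa+1}=\emptyset$.

**Step 3. One phase.** For $t=0,\dots,r-1$, do the following, for all $j\le\kappa$ simultaneously.

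1. Let $H_j$ be the graph on $\Lambda_j$ that joins pairs at distance at most 3 in $G_t$. A vertex of $H_j$ is *heavy* if it has more than $\Delta_j$ neighbors, counting itself, and *light* otherwise.
2. Using Lemma A.5, find $Z_j\subseteq\Lambda_j$ of size at most $5m_j\ln n/\Delta_j$ that contains an $H_j$-neighbor of every heavy vertex.
3. Let $B_j$ be the subgraph of $H_j$ induced by the light vertices. Form $G_t'$ by adding to $G_t$ all pairs at distance at most $s$ in some $B_j$.
4. Let $G_{t+1}$ join all pairs at distance at most 8 in $G_t'$. Add $Z_j$ to $\Lambda_{j+1}$.

Edges are only added, and only within components, so every $G_t$ has the same components as $A$. The landmark sets only grow, and they remain nested because $Z_j\subseteq\Lambda_j$. By (6), $|\Lambda_{j+1}|\le m_{j+1}$ throughout. In particular, $\Lambda_{\kappa+1}$ stays empty.

**Step 4. Implementing a phase.** Store the landmarks in a matrix $Y$ whose row $j$ is the indicator of $\Lambda_j$, for $j\le\kappa$. Let $\hat Y$ repeat row $j$ exactly $m_j$ times, which is a left multiplication by a fixed matrix. Let the fixed matrix $\mathsf a$ equal $a$ on the $a$-th row of each block, and put
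$$\Sigma=\hat Y\wedge[\![\hat YU=\mathsf a]\!].$$
The $a$-th row of block $j$ of $\Sigma$ indicates the $a$-th smallest member of $\Lambda_j$. It is zero if there is no such member. Hence
$$H=\Pi\wedge[\![\Sigma G_t^3\Sigma^\top\ge1]\!]$$
is the block-diagonal matrix of the $H_j$, padded with zeros to orders $m_j$.

Lemma A.5 gives an indicator vector $z$. Padding indices are not heavy and have no neighbors, so ignoring them in $z$ yields the sets $Z_j$. With $\bar\eta=[\![H\mathbf 1\le\mathsf d]\!]$, the matrix $B=H\wedge\bar\eta\bar\eta^\top$ has blocks $B_j$, again padded with zeros. Lemma A.4 computes $B^s$. The phase ends with
$$G_t'=[\![G_t+\Sigma^\top B^s\Sigma\ge1]\!],\qquad G_{t+1}=[\![(G_t')^8\ge1]\!],$$
$$Y\leftarrow[\![Y+\Phi\,(z\mathbf 1^\top\wedge\Sigma)\ge1]\!],$$
where the fixed matrix $\Phi$ sums the rows of block $j$ into row $j+1$, for $j<\kappa$. Everything apart from Lemma A.4 is routine. A phase therefore takes at most $T+c$ layers, with $c$ absolute.

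**Step 5. Every short walk makes progress.** For a vertex $v$ of a large component, let $\operatorname{lev}_t(v)$ be the largest $j$ such that $v$ has a $G_t$-neighbor in $\Lambda_j$ after $t$ phases. Levels lie in $\{0,\dots,\kappa\}$ and never decrease.

*Claim.* Let $v_0,\dots,v_s$ be a walk in a large component of $G_t$, and let $j=\min_i\operatorname{lev}_t(v_i)$. At least one of the following holds:

- (a) $\operatorname{lev}_{t+1}(v_i)\ge j+1$ for every $i$;
- (b) $\operatorname{lev}_t(v_i)=j$ for every $i$, and $v_0v_s$ is an edge of $G_{t+1}$.

By nestedness, each $v_i$ has a $G_t$-neighbor $w_i\in\Lambda_j$. The vertices $w_0,\dots,w_s$ form a walk in $H_j$.

Suppose that this walk contains a heavy vertex. Given $i$, choose a heavy $w_k$ with $|k-i|$ minimal. If $k\ne i$, the walk from $w_i$ toward $w_k$ stays in $B_j$ until its last edge. That part is covered by one edge of $G_t'$, and the last edge by three. Also, $w_k$ is within three edges of $Z_j$. So $v_i$ is within $1+1+3+3=8$ edges of $Z_j$ in $G_t'$, and within 4 if $k=i$. This gives (a).

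Suppose instead that all $w_i$ are light. Then they are pairwise adjacent in $G_t'$, so the $v_i$ are pairwise within distance 3 in $G_t'$. If some $v_k$ has level above $j$, every $v_i$ is within distance 4 of $\Lambda_{j+1}$, which gives (a). Otherwise (b) holds. The claim is proved.

**Step 6. The potential.** At time $t$, give an edge $uv$ of a large component the cost
$$s^{-2\min\{\operatorname{lev}_t(u),\,\operatorname{lev}_t(v)\}}\in[s^{-2\kappa},1].$$
The cost of a walk is the sum of its edge costs. Every walk of $s$ edges in $G_t$ can be replaced by a walk in $G_{t+1}$ with the same ends and at most $1/s$ times the cost:

- In case (a), keep the walk. Its old cost is at least $s^{-2j}$, and its new cost is at most $s\cdot s^{-2j-2}$.
- In case (b), use the edge $v_0v_s$. The old cost is $s\cdot s^{-2j}$, and the new cost is at most $s^{-2j}$.

Fix two vertices of one large component, and let $\gamma_t$ be the least cost of a walk between them in $G_t$. Then $\gamma_0\le D$. Cut an optimal walk into pieces of $s$ edges and a remainder of fewer than $s$ edges. Replacing the full pieces gives $\gamma_{t+1}\le\gamma_t/s+s$, so
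$$\gamma_r\le D/s^r+s(1+1/s+1/s^2+\cdots)\le3s .$$
Every edge costs at least $s^{-2\kappa}$, and the components that are not large are cliques. Thus $G_r$ has diameter at most $3s^{2\kappa+1}$. After $O_T(\log\log n)$ further Boolean squarings, $R$ is available. Take $W_O=M_R^\top$.

**Step 7. Depth and weights.** The total depth is at most
$$(T+c)\lceil\log_sD\rceil+O_T(\log\log n)\le\log_\beta D+O_T(\log\log n).$$

Every matrix named in the construction has integer entries of magnitude $n^{O(1)}$. Each operation in Lemma A.1 reads its result from newly created blocks $S_\ell I$ and from the block $I$. Its coefficient matrix $M_X$ therefore has entries of magnitude $n^{O(1)}$, whatever the coefficients of its arguments were. Between such operations there are only polynomially many additions and the $T$ gate layers of Lemma A.4, each of which multiplies the largest coefficient by at most 4. So all coefficient matrices, and all weights $nM_QM_K^\top$, have integer entries of magnitude $n^{O_T(1)}$. ∎

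## B Details for Capacity

We prove Theorem 4.4. Let $D=3^L+1$. Name $2D+2$ of the vertices $u_0,\dots,u_D$ and $u_0',\dots,u_D'$, and keep all others isolated. Suppose, for a contradiction, that the model is perfect on every labeling of $\mathsf{2Chain}(n,D+1)$.

### B.1 Equivariant Attention Weights

Let $A$ consist of the chains $u_0\cdots u_D$ and $u_0'\cdots u_D'$.

**Step 1. Averaging the readout.** Write the output as $\sum_pX_p(A)O_p$, where the $X_p$ are the $n\times n$ blocks of $h_L$ and the $O_p$ are those of $W_O^\top$. By induction on the layers, $X_p(PAP^\top)=PX_p(A)P^\top$ for every permutation matrix $P$. Perfection on $PAP^\top$ therefore says that
$$\sum_pX_p(A)\,P^\top O_pP$$
is positive on the support of $R$ and nonpositive elsewhere. Averaging over $P$ preserves both conditions and replaces each $O_p$ by a matrix in $\operatorname{span}\{I,J\}$. We may thus assume that the readout is equivariant.

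**Step 2. Local matrices.** Let $\tau$ exchange $u_a$ with $u_a'$ for every $a$, and fix all other vertices. For a matrix $X$ with $X_{\tau v,\tau w}=X_{v,w}$ for all $v,w$, define
$$X^-_{ab}=X_{u_a,u_b}-X_{u_a,u_b'}\qquad(0\le a,b\le D).$$
Call such an $X$ *$k$-local* if $X^-_{ab}=0$ whenever $|a-b|>k$. The matrices $I$ and $J$ are 0-local, and $A$ is 1-local.

Linear combinations preserve $k$-locality. So do transposes, since $(X^\top)^-=(X^-)^\top$. So do entrywise functions, since they map equal entries to equal entries. For products, consider
$$(XY)^-_{ab}=\sum_wX_{u_a,w}\,(Y_{w,u_b}-Y_{w,u_b'}).$$
The difference in parentheses is $Y^-_{cb}$ for $w=u_c$, is $-Y^-_{cb}$ for $w=u_c'$, and is 0 when $\tau$ fixes $w$. Hence $(XY)^-=X^-Y^-$. The product of a $k$-local and a $k'$-local matrix is therefore $(k+k')$-local.

**Step 3. Induction on depth.** If all blocks of $h_{\ell-1}$ are $k$-local, then $S_\ell$ is $2k$-local and all blocks of $h_\ell$ are $3k$-local. The output is thus $3^L$-local. Since $D>3^L$, it has equal entries at the connected pair $(u_0,u_D)$ and the disconnected pair $(u_0,u_D')$. This is a contradiction. ∎

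### B.2 Nonnegative Attention Weights

We use the parity argument of Minsky & Papert (1969). All hidden states and scores are nonnegative, so every ReLU acts as the identity. By induction, the entries of $h_\ell$ are polynomials of degree at most $3^\ell$ in the entries of $A$. The output has degree at most $3^L$ for every readout.

For $z\in\{\pm1\}^D$, define a graph as follows. If $z_a=1$, include the edges $u_{a-1}u_a$ and $u_{a-1}'u_a'$. If $z_a=-1$, include $u_{a-1}u_a'$ and $u_{a-1}'u_a$. Each such graph is a labeling of $\mathsf{2Chain}(n,D+1)$, and its adjacency matrix is affine in $z$. The vertex $u_0$ is connected to $u_D$ exactly when $\prod_az_a=1$, and to $u_D'$ exactly when $\prod_az_a=-1$.

Let $f(z)$ be the output at $(u_0,u_D)$ minus the output at $(u_0,u_D')$. Perfection gives $f(z)\prod_az_a>0$ for every $z$. But $\deg f<D$, so every monomial of $f$ omits some variable, and
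$$\sum_{z\in\{\pm1\}^D}f(z)\prod_az_a=0 .$$
This contradiction completes the proof. ∎
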